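# A short proof of genuine superlinear convergence of the proximal point algorithm for the monotone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima proposed a proximal point algorithm for the nonlinear complementarity problem with a continuously differentiable monotone mapping. They proved that it converges whenever a solution exists, and that the rate is superlinear under a local error bound. If moreover the mapping is twice continuously differentiable and the limit is strictly complementary, they proved that one Newton step per subproblem is eventually enough. We give a short, self-contained proof of all three statements for the same algorithm. The proof uses neither the exact solutions of the subproblems nor the general convergence theory of the proximal point algorithm. Its main tool is an inequality for the Fischer–Burmeister function, obtained by squaring the triangle inequality, which bounds both the proximal step and the Newton step.

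**Key words:** Nonlinear complementarity problem, proximal point algorithm, Fischer–Burmeister function, genuine superlinear convergence.

**AMS:** 47H05, 90C33

## 1 Introduction

Given a continuously differentiable monotone mapping $F:R^n\to R^n$, we consider the nonlinear complementarity problem

$$\mathrm{NCP}(F):\qquad x\ge0,\quad F(x)\ge0,\quad \langle x,F(x)\rangle=0 .$$

Its solution set $\bar X$ is closed, and is assumed throughout to be nonempty.

The proximal point algorithm (PPA), studied in general form by Rockafellar [9], moves from $x^k$ to an approximate solution of NCP($F^k$), where

$$F^k(x):=F(x)+c_k(x-x^k),\qquad c_k>0. \tag{1}$$

Luque [7] obtained superlinear convergence without uniqueness of the solution, under an error bound and with $c_k\to0$. Such a rate does not account for the work spent on each subproblem. Yamashita and Fukushima [12] supplied computable stopping tests and solved the subproblems by the generalized Newton method of De Luca, Facchinei and Kanzow [3]. Their main theorem says that one Newton step eventually passes the tests, provided that a local error bound holds, $F$ is twice continuously differentiable and the limit is strictly complementary. They call the resulting convergence *genuinely* superlinear.

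One-step results were later obtained for second-order cones [11] and for a generalized Fischer–Burmeister function [1]. Degenerate limits were treated in [2] by a different algorithm. For the theorem of [12] itself, we know of no proof simpler than the original.

That proof is organized around the exact solution of NCP($F^k$). It needs two error bounds for the subproblem, a Lipschitz property of the inverse of the associated maximal monotone operator, the theorems of Rockafellar and Luque, and a componentwise estimate for the inverse Newton matrix. Four further lemmas then lead to the one-step result.

In the proof below, the exact solution of the subproblem never appears. We compare the iterates with solutions of the *original* problem, and we estimate the *residual* of the Newton point instead of its error. A single inequality, Lemma 2.2, gives both step bounds that are needed. No result from the literature is used in the proofs.

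Several ingredients have earlier sources.

- Lemma 2.1 (b) is due to Tseng [10].
- Lemma 2.2 is a two-point form of the known error bound for strongly monotone problems (see [4], and [8] for the natural residual). Its second assertion takes the place of [12, Corollary 2.1].
- The proof of Theorem 3.1 applies the computation in [12, Lemma 2.3] to a different comparison point, and ends with the usual quasi-Fejér argument, as in [9].
- Bounding a step by the distance to the solution set and then applying an error bound is standard for Newton-type methods with nonisolated solutions [5, 6].
- The observation that this distance decays faster than powers of $c_k$ comes from [12].

Section 2 proves the two lemmas. Section 3 states the algorithm and establishes its convergence and rate, and Section 4 proves the main theorem. Theorems 3.1, 3.2 and 4.1 correspond to the theorems with the same numbers in [12].

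Norms are Euclidean, $[x]_+$ is the projection of $x$ onto $R^n_+$, and $G'(x)$ is the Jacobian of a mapping $G$. Functions of two real variables, such as $\min$, act on pairs of vectors componentwise. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$.

## 2 Preliminaries

### 2.1 Reformulations of NCP

The functions

$$\phi(a,b):=a+b-\sqrt{a^2+b^2},\qquad \psi(a,b):=|ab|+|\min\{a,b\}|$$

vanish exactly when $\min\{a,b\}=0$. The first is the Fischer–Burmeister function. For $G:R^n\to R^n$, the problem NCP($G$) is therefore equivalent to $H_G(x)=0$, where

$$H_G(x):=\phi(x,G(x)).$$

**Lemma 2.1** *For real numbers $a,b,a',b'$, put $s=a-a'$, $t=b-b'$ and $\delta=\phi(a,b)-\phi(a',b')$. Then*

(a) $|\delta|\le 2|s|+2|t|$;

(b) $|\min\{a,b\}|\le2|\phi(a,b)|$;

(c) $st\le\delta\,(s+t)$.

**Proof.** The triangle inequality in $R^2$ gives

$$|\delta-s-t|\le\sqrt{s^2+t^2}, \tag{2}$$

and (a) follows. For (b), take $s=t=m:=\min\{a,b\}$. Then $\phi(a',b')=0$, so (2) yields $|\phi(a,b)|\ge(2-\sqrt2)|m|\ge|m|/2$. Squaring (2) gives $2st\le2\delta(s+t)-\delta^2$, which implies (c). □

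**Lemma 2.2** *Let $B\subseteq R^n$ and $c,\ell>0$. Suppose that, for all $y,z\in B$,*

$$\langle y-z,G(y)-G(z)\rangle\ge c\|y-z\|^2,\qquad \|G(y)-G(z)\|\le \ell\|y-z\|.$$

*Then*

$$c\|y-z\|\le(1+\ell)\|H_G(y)-H_G(z)\|\qquad\text{for all } y,z\in B.$$

*If $H_G$ is differentiable at an interior point $x$ of $B$, then $c\|v\|\le(1+\ell)\|H_G'(x)v\|$ for all $v\in R^n$.*

**Proof.** Summing Lemma 2.1 (c) over the components, we obtain

$$\begin{aligned}
c\|y-z\|^2&\le\langle y-z,\,G(y)-G(z)\rangle\\
&\le\langle H_G(y)-H_G(z),\;y-z+G(y)-G(z)\rangle\\
&\le(1+\ell)\|H_G(y)-H_G(z)\|\,\|y-z\|.
\end{aligned}$$

For the second assertion, take $y=x+\tau v$ and $z=x$ in the first, divide by $\tau$, and let $\tau\downarrow0$. □

### 2.2 Generalized Newton method

Let $\partial_BH_G(u)$ be the set of limits of Jacobians of $H_G$ at points of differentiability tending to $u$. It equals $\{H_G'(u)\}$ when $H_G$ is continuously differentiable near $u$.

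At an inner iterate $u$, the method of [3], in the form used in [12], chooses $V\in\partial_BH_G(u)$ and solves $Ve=-H_G(u)$. It returns $u+e$ if this point passes the stopping tests. Otherwise it performs a line search on $\|H_G\|^2$ along $e$ and continues. The only feature we need is that the full step is tested first.

## 3 Algorithm and its convergence properties

With $F^k$ given by (1), write

$$H:=H_F,\qquad H^k:=H_{F^k},\qquad \Psi^k(x):=\sum_{i=1}^n\psi(x_i,F_i^k(x)).$$

**Algorithm 1** (Yamashita and Fukushima [12])

**Step 1:** Fix $\alpha,c_0\in(0,1)$ and $x^0\in R^n$, and let $k:=0$.

**Step 2:** Stop if $x^k\in\bar X$.

**Step 3:** Run the generalized Newton method on NCP($F^k$), starting at $x^k$, until it finds a point $y=y^k$ with

$$\Psi^k([y]_+)\le\frac{c_k^3}{4\max\{1,\|[y]_+\|\}^2} \tag{3}$$

and

$$\|H^k(y)\|\le c_k^4\|y-x^k\|. \tag{4}$$

**Step 4:** Let $x^{k+1}:=[y^k]_+$ and $c_{k+1}:=\alpha c_k$. Increase $k$ by one and return to Step 2.

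**Remark 3.1** The tests (3) and (4) are (19) and (20) of [12]. As in that paper, the theorems concern an infinite sequence generated by the algorithm. Our proofs apply to any points $y^k$ satisfying (3) and (4), however they are found, so the convergence theory of the inner method [3] is not needed.

We begin with global convergence, which requires only (3).

**Theorem 3.1** *If $\bar X\ne\emptyset$, then the sequence $\{x^k\}$ generated by Algorithm 1 converges to a point $x^*\in\bar X$.*

**Proof.** Fix $z\in\bar X$, and put $p=x^{k+1}\ge0$ and $g=F^k(p)$. Monotonicity gives $\langle p-z,F(p)\rangle\ge\langle p-z,F(z)\rangle=\langle p,F(z)\rangle\ge0$. Since $z\ge0$ and $-g_i\le|\min\{p_i,g_i\}|$, it follows that

$$c_k\langle p-z,\,p-x^k\rangle\le\langle p-z,\,g\rangle\le\sum_{i=1}^n\big(|p_ig_i|+z_i|\min\{p_i,g_i\}|\big)\le(1+\|z\|)\Psi^k(p).$$

Hence, by (3),

$$\|x^{k+1}-z\|^2-\|x^k-z\|^2\le2\langle p-z,\,p-x^k\rangle\le(1+\|z\|)c_k^2 .$$

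Because $\sum c_k^2<\infty$, the sequence $\{\|x^k-z\|\}$ converges for every $z\in\bar X$. In particular, $\{x^k\}$ is bounded, so $F^k(x^{k+1})-F(x^{k+1})\to0$. Also $\min\{x^{k+1},F^k(x^{k+1})\}\to0$ by (3). Thus any cluster point $x^*$ of $\{x^k\}$ lies in $\bar X$. Taking $z=x^*$ shows that $\|x^k-x^*\|\to0$. □

From now on, $z^k$ denotes a point of $\bar X$ nearest to $x^k$, and

$$d_k:=\|x^k-z^k\|=\mathrm{dist}(x^k,\bar X).$$

Since $d_k\le\|x^k-x^*\|$, we have $z^k\to x^*$.

Let $B$ be the closed unit ball centered at $x^*$, and let $L$ be a Lipschitz constant of $F$ on $B$. Each $F^k$ satisfies the hypotheses of Lemma 2.2 on $B$ with $c=c_k$ and $\ell=L+1$. We put $K:=L+2$.

The rate of convergence depends on the following condition.

**Assumption 1:** There is $\kappa>0$ such that $\mathrm{dist}(x,\bar X)\le\kappa\|\min\{x,F(x)\}\|$ for all $x$ near $x^*$.

This is the local error bound assumed in [12], required here only around the limit.

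**Theorem 3.2** *Under Assumption 1, $d_{k+1}=O(c_kd_k)$. Consequently $\{d_k\}$ converges to $0$ superlinearly, and $d_k=o(c_k^q)$ for every $q>0$.*

**Proof.** Put $s_k=\|y^k-x^k\|$. By Lemma 2.1 (b) and (4),

$$\|y^k-x^{k+1}\|=\|[-y^k]_+\|\le\|\min\{y^k,F^k(y^k)\}\|\le2c_k^4s_k .$$

So $(1-2c_k^4)s_k\le\|x^{k+1}-x^k\|\to0$, and $y^k\to x^*$. Thus $y^k,z^k\in B$ for large $k$.

Lemma 2.1 (a) gives

$$\|H^k(x)-H(x)\|\le2c_k\|x-x^k\|\qquad\text{for all }x. \tag{5}$$

In particular, $\|H^k(z^k)\|\le2c_kd_k$. By Lemma 2.2 and (4),

$$s_k\le d_k+\|y^k-z^k\|\le d_k+\frac K{c_k}\big(c_k^4s_k+2c_kd_k\big)=(1+2K)d_k+Kc_k^3s_k .$$

Hence $s_k=O(d_k)$.

Projection onto $R^n_+$ does not increase the distance to $\bar X\subseteq R^n_+$. Using Assumption 1, Lemma 2.1 (b), (4) and (5), we conclude that, for large $k$,

$$d_{k+1}\le\mathrm{dist}(y^k,\bar X)\le2\kappa\|H(y^k)\|\le2\kappa(c_k^4+2c_k)s_k=O(c_kd_k).$$

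Finally, the ratio of consecutive terms of $\{d_k/c_k^q\}$ is $O(\alpha^{-q}c_k)$. This ratio tends to $0$, and therefore so does $d_k/c_k^q$. □

## 4 Genuine superlinear convergence

It remains to show that the first Newton step in Step 3 is eventually accepted.

**Assumption 2:**

(a) $x_i^*+F_i(x^*)>0$ for all $i$.

(b) $F'$ is Lipschitz continuous near $x^*$.

Part (a) is strict complementarity. Part (b) holds when $F$ is twice continuously differentiable, which is the hypothesis in [12].

**Theorem 4.1** *Let Assumptions 1 and 2 hold. For all sufficiently large $k$, the set $\partial_BH^k(x^k)$ consists of one nonsingular matrix $V_k$, and the Newton point*

$$x_N^k:=x^k+e^k,\qquad e^k:=-V_k^{-1}H^k(x^k),$$

*satisfies both (3) and (4).*

**Proof.** The mappings $F^k$ converge to $F$ uniformly on $B$. By Assumption 2, there are $\rho>0$ and an open ball $U\subseteq B$ centered at $x^*$ on which $F'$ is Lipschitz and $x_i+F_i^k(x)\ge\rho$ for all $i$ and all large $k$. On the half-plane $a+b\ge\rho$, the function $\phi$ has bounded first and second derivatives. Since $(F^k)'=F'+c_kI$, the chain rule shows that, for large $k$, $(H^k)'$ exists on $U$ and has a Lipschitz constant $M$ independent of $k$.

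For large $k$ we therefore have $V_k=(H^k)'(x^k)$, and this matrix is nonsingular by Lemma 2.2. Note that $H^k(x^k)=H(x^k)$, that $H(z^k)=0$, and that $H$ is Lipschitz on $B$. Lemma 2.2 and Theorem 3.2 then give

$$c_k\|e^k\|\le K\|V_ke^k\|=K\|H(x^k)-H(z^k)\|=O(d_k)=o(c_k^5).$$

Thus $\|e^k\|=o(c_k^4)$, and in particular $x_N^k\in U$ for large $k$. By Taylor's formula,

$$\|H^k(x_N^k)\|=\|H^k(x^k+e^k)-H^k(x^k)-V_ke^k\|\le\frac M2\|e^k\|^2\le c_k^4\|e^k\|$$

for large $k$. This is (4).

For (3), put $p^k=[x_N^k]_+$. Since $z^k\ge0$,

$$\|p^k-z^k\|\le\|e^k\|+d_k=o(c_k^4).$$

Hence $F^k(p^k)-F(z^k)=F(p^k)-F(z^k)+c_k(p^k-x^k)$ is also $o(c_k^4)$. The function $\psi$ is Lipschitz on bounded sets and vanishes at each pair $(z_i^k,F_i(z^k))$, so $\Psi^k(p^k)=o(c_k^4)$. As $\{p^k\}$ is bounded, (3) holds for large $k$. □

Under Assumptions 1 and 2, each sufficiently late iteration of Algorithm 1 therefore requires one linear system and no line search, while $\mathrm{dist}(x^k,\bar X)$ tends to zero superlinearly by Theorem 3.2. This is the genuine superlinear convergence theorem of [12].
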